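\documentclass{amsart}
\usepackage{amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\C{\mathcal{C}}
\def\A{\mathcal{A}}
\def\G{\mathcal{G}}
\def\W{\mathcal{W}}
\def\Tw{\mathcal{T}}
\def\En{\mathcal{E}}
\def\Li{\mathcal{L}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ret}{Ret}

\begin{document}

\title{Typical optimal joinings have minimal entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T:X\to X$ be a shift of finite type, and let $\phi:X\to\R$ be H\"older continuous. We consider the problem of maximizing $\int\phi\,d\mu$ over invariant measures with two prescribed factors, which includes ergodic optimal transport and relative ergodic optimization. We construct one set of objective functions, prevalent and with dense interior, for which every optimal measure has the least entropy that the constraints permit. In particular, for all ergodic marginals $\nu_1$ and $\nu_2$ at once, every optimal joining has entropy $\max\{h(\nu_1),h(\nu_2)\}$. Over a pair of analytic expanding circle maps, the same holds for every analytic objective function, unless all joinings are optimal. We also show that Ornstein's $\overline d$-distance is always attained by a joining of minimal entropy, and that over a base of positive entropy the relative optimal measure of a prevalent objective function has finite fibers. The main tool is a monotonicity principle that requires no regularity of the marginals.
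\end{abstract}

\maketitle

\section{Introduction}\label{Sect:Intro}

A central theme of ergodic optimization is that a typical regular function on a chaotic system is maximized by a very simple invariant measure; see the survey \cite{Je}. For H\"older functions on a shift of finite type, the optimal measure generically has zero entropy by a theorem of Morris \cite{Mo}. It is generically periodic by a theorem of Contreras \cite{Co}, and Hao, Koval and Li \cite{HKL} recently proved that periodicity is also prevalent.

Guo and McGoff \cite{GM} introduced a constrained version of the problem. Let $M(X,T)$ be the set of invariant Borel probability measures of a topological dynamical system $(X,T)$. For $\C\subset C(X)$, let
\[
M_\C(X,T)=\Bigl\{\mu\in M(X,T):\int g\,d\mu=0\text{ for all }g\in\C\Bigr\},
\]
and let $M^*_\C(X,T;\phi)$ consist of the measures in $M_\C(X,T)$ that maximize $\int\phi\,d\mu$. We call these measures \emph{optimal}. The results of \cite{GM} concern existence, typical uniqueness, realization and duality. Here we ask what the optimal measures look like when the constraints prescribe entire factors. In that case periodic measures are usually not feasible, and the closing arguments of the unconstrained theory do not apply.

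Throughout, $X\subset\A^\Z$ is a non-empty shift of finite type over a finite alphabet, $T$ is the left shift, and $h$ denotes entropy. A \emph{code} is a sliding block code from $X$ into a full shift over a finite alphabet. Given codes $\pi_1$ and $\pi_2$, we call $\C$ a \emph{marginal constraint set} for $(\pi_1,\pi_2)$ if, for some $r\ge0$, each member of $\C$ is a function of $\pi_1(z)$, or of $\pi_2(z)$, or of the block $z_0\dots z_r$.

\begin{example}[Ergodic optimal transport]\label{Ex:OT}
Let $X=X_1\times X_2$ be a product of full shifts, with coordinate projections $\pi_1,\pi_2$, and let $\nu_i$ be an ergodic measure on $X_i$. The functions $g\circ\pi_i-\int g\,d\nu_i$ form a marginal constraint set whose feasible measures are the joinings of $\nu_1$ and $\nu_2$. Ornstein's $\overline d$-distance is defined by a problem of this kind; see also \cite{GNS,OMN}.
\end{example}

\begin{example}[Relative ergodic optimization]\label{Ex:Rel}
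Let $\pi_1=\pi_2=\pi$, and let $\nu$ be an ergodic measure on $\pi(X)$. For the constraints $g\circ\pi-\int g\,d\nu$, the feasible measures are the invariant lifts of $\nu$. A constant code gives the unconstrained problem.
\end{example}

In either example one may also prescribe the frequencies of finitely many words.

Let $E$ be the Banach space of H\"older functions on $X$ of any fixed exponent, in either the one-sided or the two-sided sense (see Section \ref{Sect:Background}). Every invariant measure has at least as much entropy as each of its factors. Our main result, proved in Section \ref{Sect:Entropy}, says that optimal measures typically have no more.

\begin{theorem}[Entropy]\label{Thm:Entropy}
There is a prevalent set $\Tw\subset E$, containing an open dense subset of $E$, with the following property. Let $\phi\in\Tw$, let $\pi_1,\pi_2$ be any codes, and let $\C$ be any marginal constraint set for $(\pi_1,\pi_2)$. Then almost every ergodic component $\lambda$ of every $\mu\in M^*_\C(X,T;\phi)$ satisfies
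\begin{equation}\label{Eqn:Main}
h(\lambda)=\max\{h(\pi_1\lambda),\,h(\pi_2\lambda)\}.
\end{equation}
\end{theorem}

The set $\Tw$ is defined by a twist condition on $\phi$ alone. It does not depend on the codes or the marginals, and the marginals need not have any mixing or Gibbs property.

\begin{corollary}\label{Cor:Main}\hfill
\begin{enumerate}[(i)]
\item In Example \ref{Ex:OT}, if $\phi\in\Tw$, then for all ergodic $\nu_1,\nu_2$ every optimal joining has entropy $\max\{h(\nu_1),h(\nu_2)\}$.
\item In Example \ref{Ex:Rel}, if $\phi\in\Tw$, then for all $\pi$ and $\nu$ every optimal measure has entropy $h(\nu)$.
\item For every $n$, every joining of two ergodic finite-alphabet processes $\nu_1,\nu_2$ has the same $n$-block distribution as some joining of entropy $\max\{h(\nu_1),h(\nu_2)\}$. In particular, $\overline d(\nu_1,\nu_2)$ is attained by a joining of this entropy.
\end{enumerate}
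\end{corollary}

Part (i) is a determinism statement for optimal joinings. Write $z=(x,y)$, and suppose that $h(\nu_1)\ge h(\nu_2)$. Then the conclusion is equivalent to the existence of a measurable function $F$ such that, almost surely,
\[
y_t=F(T^tx;\,y_{t-1},y_{t-2},\dots)\qquad\text{for all }t\in\Z.
\]
Thus the optimal transport is carried out by a deterministic stationary rule with feedback. In this generality the feedback cannot be removed, whatever the objective function. For instance, if $\nu_1$ and $\nu_2$ are the products of a Bernoulli measure with periodic orbits of periods $2$ and $3$, then neither is a factor of the other. The closest Euclidean analogue is the theorem of McCann, Pass and Warren \cite{MPW} that, for a non-degenerate cost on $\R^d\times\R^d$, optimal plans between arbitrary marginals are at most $d$-dimensional.

Joinings of minimal entropy are known to exist by Sinai's factor theorem; see \cite{BKS} for a Baire category approach to that theorem and \cite{YT} for block couplings of independent processes. The point here is that optimality forces minimal entropy. Earlier deterministic couplings with additional properties include the monotone factor maps of Quas and Soo \cite{QS} between Bernoulli shifts. R\"uschendorf and Sei \cite{RS} showed that certain stationary codes of gradient type optimally couple a process to its image. Under rotation vector constraints, Motonaga and Shinoda \cite{MS} proved zero entropy for generic continuous functions. With constant codes, Theorem \ref{Thm:Entropy} recovers the zero entropy theorems of \cite{Mo} and \cite[Section 3]{HKL} for shifts of finite type.

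For analytic objective functions on the torus, the exceptional set can be identified exactly. We prove the next theorem in Section \ref{Sect:Analytic}.

\begin{theorem}[Analytic objectives]\label{Thm:Analytic}
Let $T_1,T_2$ be real-analytic maps of $\R/\Z$ with derivative greater than $1$, and let $c:(\R/\Z)^2\to\R$ be real-analytic. Then exactly one of the following holds:
\begin{enumerate}[(i)]
\item the integral of $c$ with respect to a $(T_1\times T_2)$-invariant probability measure depends only on its marginals, so that all joinings are optimal;
\item for all ergodic measures $\nu_1$ of $T_1$ and $\nu_2$ of $T_2$, every joining that maximizes the integral of $c$ has entropy $\max\{h(\nu_1),h(\nu_2)\}$.
\end{enumerate}
\end{theorem}

This is the counterpart for joinings of the theorem of Gao and Shen \cite{GS} on unconstrained optimization over one expanding circle map. For example, (ii) holds for the maps $\times p$ and $\times q$ and the quadratic transport cost, that is, for $c(u,v)=-|e^{2\pi iu}-e^{2\pi iv}|^2$.

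In the relative problem, the role of a periodic orbit is played by a finite extension of the base. Cheng, Li, Tang and Zhang \cite{CLTZ} name typical zero entropy and typical periodicity as goals for ergodic optimization over a random base. In the setting of Example \ref{Ex:Rel}, Corollary \ref{Cor:Main}(ii) gives the first. The following result, proved in Section \ref{Sect:Fibers}, gives the second over every base of positive entropy.

\begin{theorem}[Finite fibers]\label{Thm:Fibers}
In Example \ref{Ex:Rel}, suppose that $h(\nu)>0$. Then for a prevalent set of $\phi\in E$ there is a unique optimal measure $\mu$, and there is an integer $d\ge1$ such that $\nu$-almost every conditional measure $\mu_y$ is uniform on $d$ points.
\end{theorem}

The proofs use neither subactions nor dual potentials. We cut a sequence into a past, a middle block and a future. We then condition on the middle block, on the future of the first marginal, and on the past of the second. Under this conditioning, pasts and futures can be re-paired without changing either marginal, and this can be done at a positive density of places. The result is an exact monotonicity principle for optimal measures. If (\ref{Eqn:Main}) fails, then the symbols on the two sides of a long middle block are random and nearly independent. Monotonicity then holds in both directions, and so many mixed differences of $\phi$ are abnormally small. The twist condition excludes this.

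\vspace{2mm}
\noindent\textbf{Organization of the rest of the paper.} Section \ref{Sect:Background} collects notation and standard facts. Section \ref{Sect:Monotone} contains the monotonicity principle, and Section \ref{Sect:Twist} shows that the twist condition is typical. The three theorems above are proved in Sections \ref{Sect:Entropy}--\ref{Sect:Fibers}.

\section{Background and preliminary results}\label{Sect:Background}

Intervals of coordinates are intervals in $\Z$. We write $z_\Lambda$ for the restriction of $z$ to $\Lambda$, and $z_{>i}$, $z_{<j}$ for restrictions to half-lines. Logarithms are natural, and $\|\cdot\|$ is the supremum norm.

\subsection{H\"older functions and prevalence}
Fix $\theta\in(0,1)$. Let $W_\ell=[0,\ell)$ for all $\ell\ge0$ (the one-sided case), or let $W_\ell=[-\lfloor\ell/2\rfloor,\lceil\ell/2\rceil)$ for all $\ell\geq0$ (the two-sided case). Set
\[
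|\phi|_\theta=\sup\bigl\{\theta^{-\ell}|\phi(z)-\phi(z')|:\ell\ge0,\ z_{W_\ell}=z'_{W_\ell}\bigr\}.
\]
Then $E=\{\phi\in C(X):|\phi|_\theta<\infty\}$, with norm $\|\phi\|+|\phi|_\theta$.

Choose a point in each non-empty cylinder over $W_\ell$, and let $\phi_\ell(z)$ be the value of $\phi$ at the point chosen in the cylinder of $z$. Writing $\phi_\ell(z)-\phi_{\ell-1}(z)=\delta_\ell(z_{W_\ell})$, where $\delta_\ell$ is a function on words of length $\ell$, we have
\begin{equation}\label{Eqn:Expansion}
\phi(z)=\phi_0+\sum_{\ell\ge1}\delta_\ell(z_{W_\ell}),\qquad
\|\delta_\ell\|\le|\phi|_\theta\theta^{\ell-1},\qquad
\|\phi-\phi_\ell\|\le|\phi|_\theta\theta^\ell .
\end{equation}

A Borel subset of $E$ is \emph{prevalent} if some compactly supported probability measure on $E$ gives full measure to all of its translates \cite{HSY}. As in \cite{BZ,HKL}, we use random series over cylinders. Let $\xi(w)$ be independent and uniform on $[-1,1]$, where $w$ ranges over finite words, and let
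\begin{equation}\label{Eqn:Probe}
\psi_\xi(z)=\sum_{\ell\ge1}a_\ell\,\theta^\ell\,\xi(z_{W_\ell}).
\end{equation}
The norm of $\psi_\xi$ in $E$ is at most a constant times $\sup_\ell|a_\ell|$. Hence for $a_\ell=1/\ell$ the series converges in $E$ uniformly in $\xi$, and the law of $\psi_\xi$ has compact support.

\subsection{Mixed differences}
Let $r\geq 0$ be large enough that $X$ is defined by forbidden words of length $r+1$. Suppose that $k=j-i>r$ and that $z,z'\in X$ agree on $(i,j)$. The \emph{splice} $[z,z']$ is the point of $X$ that equals $z$ on $(-\infty,j)$ and $z'$ on $(i,\infty)$. Define
\[
\Delta_\phi(z,z')=\sum_{t\in\Z}\Bigl(\phi(T^tz)+\phi(T^tz')-\phi(T^t[z,z'])-\phi(T^t[z',z])\Bigr).
\]
The pair $(i,j)$ will be clear from the context. When we insert (\ref{Eqn:Expansion}), every interval that does not contain $[i,j]$ contributes zero. Thus the series converges absolutely, and
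\begin{equation}\label{Eqn:K}
\begin{gathered}
\Delta_\phi(z,z')=K(z)+K(z')-K([z,z'])-K([z',z]),\\
\text{where}\quad K(z)=\sum_{\Lambda\supset[i,j]}\delta_{|\Lambda|}(z_\Lambda)
\end{gathered}
\end{equation}
and $\Lambda$ ranges over finite intervals. The same formula holds for $\psi_\xi$ with $\delta_\ell=a_\ell\theta^\ell\xi$. Note that
\begin{equation}\label{Eqn:Symmetry}
\Delta_\phi(z,z')=\Delta_\phi(z',z)=-\Delta_\phi([z,z'],[z',z]).
\end{equation}
For $R\geq 0$, let $K^R$ be the part of $K$ that comes from intervals with $|\Lambda|\le k+R$.

\begin{lemma}\label{Lem:Delta}
Let $C=8(1-\theta)^{-2}$. Then $K^R\to K$ uniformly, and $|\Delta_\phi|\le C|\phi|_\theta\theta^k$. Moreover, if $R\geq1$ and $w,w'\in X$ agree on $(i-R,j+R)$ with $z,z'$, respectively, then
\[
|\Delta_\phi(z,z')-\Delta_\phi(w,w')|\le C|\phi|_\theta(R+1)\theta^{k+R}.
\]
\end{lemma}

\begin{proof}
Exactly $t$ intervals of length $k+t$ contain $[i,j]$. Hence
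\[
\|K-K^R\|\le|\phi|_\theta\sum_{t>R}t\theta^{k+t-1}\le\frac{|\phi|_\theta(R+1)\theta^{k+R}}{(1-\theta)^2}.
\]
It remains to observe that $K^0=0$ and that $K^R$ depends only on the coordinates in $(i-R,j+R)$.
\end{proof}

\subsection{Entropy}
We use the following standard facts; see \cite{Gl,Sh}. In each of them $(z_t)$ is a stationary finite-valued process with law $\mu$, possibly defined on a larger invertible system.

\begin{enumerate}[(E1)]
\item If $\W$ is an invariant $\sigma$-algebra, then $H(z_0\mid z_{>0},\W)=H(z_0\mid z_{<0},\W)$. If $\W$ is generated by a code $\pi$, then both sides equal $h(\mu)-h(\pi\mu)$.
\item If the system is ergodic and the quantity in (E1) is positive, then the conditional law of $z$ given $\W$ and a half-line of coordinates is almost surely non-atomic. Indeed, the mass of $\{z\}$ is an infinite product of one-step conditional probabilities, and this product vanishes by the ergodic theorem.
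\item (Pinsker's inequality.) If $U$ is finite-valued and $\mathcal F\subset\mathcal F'$, then the expected $\ell^1$-distance between the conditional laws of $U$ given $\mathcal F$ and given $\mathcal F'$ is at most $\bigl(2H(U\mid\mathcal F)-2H(U\mid\mathcal F')\bigr)^{1/2}$.
\item (Ornstein and Weiss \cite{OW}.) Let $\Ret_n(z)=\min\{t\ge1:z_{[t,t+n)}=z_{[0,n)}\}$. If $\mu$ is ergodic, then $\frac1n\log\Ret_n\to h(\mu)$ almost surely.
\end{enumerate}

\section{Monotonicity}\label{Sect:Monotone}

Let $\C$ be a marginal constraint set for $(\pi_1,\pi_2)$, and write $x=\pi_1(z)$ and $y=\pi_2(z)$. We take one value of $r$ that serves for both $X$ and $\C$. After enlarging $r$ and composing the codes with powers of the shift, we may assume that $x_t$ is a function of $z_{[t,t+r]}$ and that $y_t$ is a function of $z_{[t-r,t]}$. For $j-i>r$, define the \emph{state}
\[
S_{i,j}(z)=\bigl(z_{(i,j)},\ x_{>i},\ y_{<j}\bigr).
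\]
Two properties follow directly from these conventions.
\begin{enumerate}[(S1)]
\item If $i'\le i$ and $j'\ge j$, then $S_{i',j'}(z)$ and the triple $\bigl(z_{(i',i]},S_{i,j}(z),z_{[j,j')}\bigr)$ determine each other.
\item If $S_{i,j}(z)=S_{i,j}(z')=s$, then $S_{i,j}([z,z'])=s$.
\end{enumerate}

The next result plays the role of the monotonicity of optimal plans in classical transport. Its proof glues consistent marginals along a chain, a classical device (see \cite{Vo}). The marginals being glued are the laws of states, and each state contains a half-line of $x$ and a half-line of $y$.

\begin{theorem}[Monotonicity]\label{Thm:Monotone}
Let $\phi\in E$, $\mu\in M^*_\C(X,T;\phi)$ and $k=j-i>r$. Let $\mu_s$ be the conditional measure of $\mu$ given $S_{i,j}=s$. Then for almost every $s$,
\[
\Delta_\phi(z,z')\ge0\qquad\text{for all }z,z'\in\supp\mu_s.
\]
\end{theorem}

\begin{proof}
Let $z$ and $z'$ have law $\mu$, have the same state $S_{i,j}$, and be conditionally independent given that state. Write $\Delta=\Delta_\phi(z,z')$, and set
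\[
(\tilde z,z^*)=\begin{cases}([z,z'],\,z')&\text{if }\Delta<0,\\ (z,\,z)&\text{otherwise.}\end{cases}
\]
The pair $(z,z')$ is exchangeable and $\Delta$ is symmetric. Therefore $z^*$ has law $\mu$, and (\ref{Eqn:K}) gives
\begin{equation}\label{Eqn:Gain}
\E\bigl[K(\tilde z)-K(z)\bigr]=\tfrac12\,\E\max\{-\Delta,0\}.
\end{equation}

We now construct a feasible measure in which this exchange is made once in every $R$ steps, where $R\ge1$ is arbitrary. Let $S=S_{i-R,j}$. Up to a translation of indices, $S\circ T^R$ is $S_{i,j+R}$. By (S1) and (S2),
\[
S(\tilde z)=S(z)\qquad\text{and}\qquad S(T^R\tilde z)=S(T^Rz^*).
\]
Both of these variables have law $S_*\mu$. Hence there is a stationary Markov chain $(\sigma_t)_{t\in\Z}$ such that each pair $(\sigma_t,\sigma_{t+1})$ has the law of $(S(\tilde z),S(T^R\tilde z))$.

Regard $\sigma_t$ as prescribing a sequence $\hat z$ on $(i+(t-1)R,\,j+tR)$, a sequence $\hat x$ on $(i+(t-1)R,\infty)$, and a sequence $\hat y$ on $(-\infty,\,j+tR)$. Each coordinate is prescribed for a non-empty set of consecutive values of $t$, and consecutive prescriptions agree almost surely. Thus the three sequences are well defined. Every interval of length $r+1\le k$ lies within the part of $\hat z$ prescribed by a single $\sigma_t$, and $\sigma_t$ has law $S_*\mu$. It follows that $\hat z\in X$, that $\hat x=\pi_1(\hat z)$ and $\hat y=\pi_2(\hat z)$, and that each block of $\hat z$ of length $r+1$ has the same law as under $\mu$. Letting $t\to-\infty$ shows that $\hat x$ has law $\pi_1\mu$, and letting $t\to\infty$ shows that $\hat y$ has law $\pi_2\mu$. The law of $\hat z$ is $T^R$-invariant. Consequently the average $\hat\mu$ of the laws of $\hat z,T\hat z,\dots,T^{R-1}\hat z$ belongs to $M_\C(X,T)$.

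Next we compare integrals. Consider the intervals $\Lambda$ with $|\Lambda|\le k+R$ and $\min\Lambda\in(i-R,i]$. They lie in $(i-R,j+R)$, where $\hat z$ has the same law as $\tilde z$. If $j\notin\Lambda$, then $\tilde z_\Lambda=z_\Lambda$. The remaining intervals are exactly those that occur in $K^R$. Hence
\[
\E\bigl[K^R(\tilde z)-K^R(z)\bigr]=R\Bigl(\int\phi_{k+R}\,d\hat\mu-\int\phi_{k+R}\,d\mu\Bigr)\le2R|\phi|_\theta\theta^{k+R},
\]
where the inequality uses (\ref{Eqn:Expansion}) and the optimality of $\mu$. Since $\tilde z$ does not depend on $R$, we may let $R\to\infty$. Then (\ref{Eqn:Gain}) shows that $\Delta\ge0$ almost surely. The statement about supports follows because $\Delta_\phi$ is continuous.
\end{proof}

\section{The twist condition}\label{Sect:Twist}

\begin{definition}\label{Def:Twist}
Let $n>r$. An \emph{$n$-pattern} consists of the following data:
\begin{enumerate}[(i)]
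\item a point $z\in X$ and sets $I\subset(0,n]$ and $J\subset(2n,3n]$, each with at least $n^{2/3}$ elements, such that the words $z_{(i,i+n]}$, $i\in I$, are distinct;
\item for each $i\in I$, a point $u^i\in X$ with $u^i_{>i}=z_{>i}$ and $u^i_i\ne z_i$;
\item for each $j\in J$, a point $v^j\in X$ with $v^j_{<j}=z_{<j}$ and $v^j_j\ne z_j$.
\end{enumerate}
The points $u^i$ and $v^j$ agree on $(i,j)$, and we set
\[
D_{ij}(\phi)=\theta^{-(j-i)}\,|\Delta_\phi(u^i,v^j)|.
\]
Let $\tau_n(\phi)$ be the supremum of the numbers $t$ such that, in every $n$-pattern, $D_{ij}(\phi)\ge t$ for at least half of the pairs in $I\times J$. We call $\phi$ \emph{twisted} if $\tau_n(\phi)\ge n^{-2}$ for all large $n$, and we let $\Tw$ be the set of twisted functions.
\end{definition}

In this section and the next we use the length
\begin{equation}\label{Eqn:R}
R=R(n)=\lceil3\log n/|\log\theta|\rceil,\qquad\text{so that }\theta^R\le n^{-3}.
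\end{equation}

\begin{proposition}\label{Prop:Twist}
The set $\Tw$ is prevalent and contains an open dense subset of $E$.
\end{proposition}

\begin{proof}
Fix $\phi\in E$. In (\ref{Eqn:Probe}), take either $a_\ell=1/\ell$ for all $\ell$, or $a_\ell=\varepsilon>0$ for all $\ell$. We claim that almost surely
\begin{equation}\label{Eqn:TwistClaim}
\tau_n(\phi+\psi_\xi)\ge\theta a_{3n}/32\qquad\text{for all large }n.
\end{equation}

First fix an $n$-pattern. Let $(i,j)\in I\times J$ and $k=j-i$, so that $n<k<3n$. By (\ref{Eqn:K}), the quantity $\Delta_{\psi_\xi}(u^i,v^j)$ involves $\xi(w)$ only for words of length at least $k+1$. Exactly four words of length $k+1$ occur. They are distinct, and each has interior $z_{(i,j)}$. Since $[v^j,u^i]=z$, one of them is $z_{[i,j]}$, and its coefficient is $-a_{k+1}\theta^{k+1}$. By Definition \ref{Def:Twist}(i), different pairs with the same $k$ have different interiors. So if we list the pairs in order of non-increasing $k$, then the variable $\xi(z_{[i,j]})$ does not occur for any pair listed before $(i,j)$.

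Call $(i,j)$ \emph{small} if $D_{ij}(\phi+\psi_\xi)<\theta a_{3n}/16$. Given all variables other than $\xi(z_{[i,j]})$, this event has probability at most $1/16$. Thus any $m$ specified pairs are all small with probability at most $16^{-m}$. With $N=|I||J|\ge n^{4/3}$, the probability that at least half of the pairs are small is at most
\[
2^N16^{-N/2}\le2^{-n^{4/3}}.
\]

Call two $n$-patterns equivalent if they have the same sets $I,J$ and the same words $z_{(-R,3n+R)}$, $u^i_{(i-R,i]}$ and $v^j_{[j,j+R)}$. There are at most $4^n|\A|^{3n+2R+2nR}=e^{O(n\log n)}$ classes. Choose one pattern from each class. By the Borel--Cantelli lemma, almost surely for all large $n$, fewer than half of the pairs are small in every chosen pattern. By Lemma \ref{Lem:Delta}, the value of $D_{ij}(\phi+\psi_\xi)$ varies by $O(n^{-3}\log n)$ within a class. This proves (\ref{Eqn:TwistClaim}).

Lemma \ref{Lem:Delta} also shows that each $\tau_n$ is $C$-Lipschitz on $E$, unless there are no $n$-patterns, in which case $\tau_n\equiv\infty$. Hence $\Tw$ is Borel, and its subset $\{\phi:\liminf_n\tau_n(\phi)>0\}$ is open. The choice $a_\ell=\varepsilon$ in (\ref{Eqn:TwistClaim}) shows that this subset is dense, and the choice $a_\ell=1/\ell$ shows that $\Tw$ is prevalent.
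\end{proof}

\section{Entropy}\label{Sect:Entropy}

We now show that an optimal measure with excess entropy produces patterns that violate the twist condition.

\begin{proof}[Proof of Theorem \ref{Thm:Entropy}]
By Proposition \ref{Prop:Twist}, it suffices to prove (\ref{Eqn:Main}) for twisted $\phi$. Let $\mu\in M^*_\C(X,T;\phi)$, keep the conventions of Section \ref{Sect:Monotone}, and suppose that (\ref{Eqn:Main}) fails for a set of ergodic components of positive measure.

\smallskip
\noindent\emph{Step 1: randomness on both sides.}
As $k\to\infty$, the $\sigma$-algebras generated by $S_{0,k}$ and by $S_{-k,0}$ increase to
\[
\G^+=\sigma(z_{>0},y)\qquad\text{and}\qquad\G^-=\sigma(z_{<0},x),
\]
respectively. Let $f^\pm(z)$ be the conditional probability given $\G^\pm$, evaluated at $z$, that the symbol at the origin is different from $z_0$. Define $f_k^+$ and $f_k^-$ in the same way from $S_{0,k}$ and $S_{-k,0}$. By martingale convergence, $f_k^\pm\to f^\pm$ in $L^1(\mu)$. Let $\bar f^\pm$ be the conditional expectation of $f^\pm$ given the $\sigma$-algebra of invariant sets.

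On the invariant set $\{\bar f^+=0\}$ we have $f^+=0$ almost everywhere, so there $z_0$ coincides with a fixed Borel function of $(z_{>0},y)$. By (E1), almost every component $\lambda$ carried by this set has $h(\lambda)=h(\pi_2\lambda)$, and so satisfies (\ref{Eqn:Main}). The same argument applies to $\{\bar f^-=0\}$, and components of zero entropy also satisfy (\ref{Eqn:Main}). Hence there are $\beta>0$ and an invariant set $B$ with $\mu(B)>0$ on which $\bar f^\pm\ge2\beta$ and the ergodic components have positive entropy.

\smallskip
\noindent\emph{Step 2: choice of scale.}
The sequences $\eta_k^+=H(z_0\mid S_{0,k})$ and $\eta_k^-=H(z_0\mid S_{-k,0})$, defined for $k>r$, are non-negative and non-increasing. Let
\[
d_n=(\eta^+_n-\eta^+_{4n})+(\eta^-_n-\eta^-_{4n}),\qquad\varepsilon_n=(2Rd_n)^{1/2},
\]
with $R$ as in (\ref{Eqn:R}). The series $\sum_m d_{4^m}$ converges, so $\liminf_m m\,d_{4^m}=0$. From now on, $n$ tends to infinity along a sequence on which $\varepsilon_n\to0$ and $2R\le n$.

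\smallskip
\noindent\emph{Step 3: a random pattern.}
Let $z$ have law $\mu$. Given $z$, make the following choices independently. For each $i\in(0,n]$, sample a point $w$ from $\mu$ conditioned on $S_{i,3n+R}(w)=S_{i,3n+R}(z)$, and let $u^i$ equal $w$ on $(-\infty,i]$ and $z$ on $(i,\infty)$. For each $j\in(2n,3n]$, sample $w$ from $\mu$ conditioned on $S_{-R,j}(w)=S_{-R,j}(z)$, and let $v^j$ equal $z$ on $(-\infty,j)$ and $w$ on $[j,\infty)$. These points are splices, so they lie in $X$. Let
\[
I=\{i:u^i_i\ne z_i\text{ and }\Ret_n(T^{i+1}z)>n\},\qquad J=\{j:v^j_j\ne z_j\}.
\]
The words $z_{(i,i+n]}$, $i\in I$, are distinct.

Given $z$, the events $u^i_i\ne z_i$ are independent and have probabilities $f^+_{3n+R-i}(T^iz)$. By Chebyshev's inequality, the convergence $f_k^+\to f^+$ and the $L^1$ ergodic theorem, the proportion of these events that occur differs from $\bar f^+(z)$ by a quantity tending to $0$ in probability. In the same way $|J|/n-\bar f^-(z)\to0$ in probability. By (E4), $\mu(B\cap\{\Ret_n\le n\})\to0$, so on $B$ the return time condition removes $o(n)$ indices in expectation. Therefore, for large $n$,
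\begin{equation}\label{Eqn:Active}
\mathbb P\bigl(|I|\ge\beta n\text{ and }|J|\ge\beta n\bigr)\ge\mu(B)/2.
\end{equation}
On this event we have an $n$-pattern, provided that $\beta n\geq n^{2/3}$.

\smallskip
\noindent\emph{Step 4: most mixed differences are small.}
Fix any $i\in(0,n]$ and $j\in(2n,3n]$. Let $k=j-i$, $s=S_{i,j}(z)$, and
\[
U=z_{(i-R,i]},\quad U'=u^i_{(i-R,i]},\quad V=z_{[j,j+R)},\quad V'=v^j_{[j,j+R)}.
\]
Let $p$, $q$ and $P$ be the conditional laws of $U$, $V$ and $(U,V)$ given $s$. Let $p'$ be the conditional law of $U$ given $S_{i,3n+R}$, and let $q'$ be that of $V$ given $S_{-R,j}$. By (S1) and the chain rule,
\[
H(U\mid S_{i,j})-H(U\mid S_{i,3n+R})=\sum_{t=0}^{R-1}\bigl(\eta^+_{k+t}-\eta^+_{3n+R-i+t}\bigr)\le Rd_n.
\]
Likewise $H(V\mid S_{i,j})-H(V\mid S_{-R,j})\le Rd_n$. Since $V$ is determined by $S_{i,3n+R}$, we also have $H(U\mid S_{i,j})-H(U\mid S_{i,j},V)\le Rd_n$. Three applications of (E3) give
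\begin{equation}\label{Eqn:Indep}
\E\|p'\otimes q'-P\|_1\le\E\|p'-p\|_1+\E\|q'-q\|_1+\E\|p\otimes q-P\|_1\le3\varepsilon_n.
\end{equation}

The triples $(s,U',V)$ and $(s,U,V')$ have the same law as $(s,U,V)$. Thus $P(U,V)$, $P(U',V)$ and $P(U,V')$ are almost surely positive. Given $z$, the pair $(U',V')$ has law $p'\otimes q'$. So by (\ref{Eqn:Indep}), $P(U',V')$ is also positive with probability at least $1-3\varepsilon_n$.

When all four numbers are positive, $\supp\mu_s$ contains four points that agree on $(i-R,j+R)$ with $u^i$, $v^j$, $[u^i,v^j]$ and $[v^j,u^i]=z$, respectively. Apply Theorem \ref{Thm:Monotone} to the first two points, and then to the last two. By Lemma \ref{Lem:Delta} and (\ref{Eqn:Symmetry}), both $\Delta_\phi(u^i,v^j)$ and $-\Delta_\phi(u^i,v^j)$ are at least $-C|\phi|_\theta(R+1)\theta^{k+R}$. In view of (\ref{Eqn:R}), for large $n$ we obtain
\begin{equation}\label{Eqn:Small}
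\mathbb P\bigl(\theta^{-(j-i)}|\Delta_\phi(u^i,v^j)|\ge n^{-2}\bigr)\le3\varepsilon_n\qquad\text{for all }i,j.
\end{equation}

\smallskip
\noindent\emph{Step 5: conclusion.}
The expected number of pairs $(i,j)$ for which the event in (\ref{Eqn:Small}) occurs is at most $3\varepsilon_nn^2$. Since $\phi$ is twisted, (\ref{Eqn:Active}) shows that this expectation is at least $\mu(B)\beta^2n^2/4$ for large $n$. This contradicts $\varepsilon_n\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:Main}]
If $\pi_1\mu$ and $\pi_2\mu$ are ergodic, then almost every ergodic component of $\mu$ has these same images. As $h(\mu)$ is the average of the entropies of the components, Theorem \ref{Thm:Entropy} gives (i) and (ii). For (iii), add to the constraints of Example \ref{Ex:OT} the requirement that the $n$-block distribution be that of the given joining. This is a marginal constraint set whose feasible set is non-empty and compact. Any measure that is optimal for some $\phi\in\Tw$ has the required properties. Finally, the integral that defines $\overline d$ depends only on the $1$-block distribution.
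\end{proof}

\section{Analytic objectives}\label{Sect:Analytic}

In this section analyticity replaces the twist condition. The comparison of analytic functions attached to different pasts, and the use of Fourier analysis after a conjugacy to the linear map, are ideas of Gao and Shen \cite{GS}. Theorem \ref{Thm:Monotone} takes the place of the subaction in their argument.

Let $p$ and $q$ be the degrees of $T_1$ and $T_2$. There are orientation-preserving H\"older homeomorphisms $\omega_1,\omega_2$ of the circle with $T_1(\omega_1u)=\omega_1(pu)$ and $T_2(\omega_2v)=\omega_2(qv)$. We use the same letters for their lifts to $\R$. Set
\[
e(v)=e^{2\pi iv},\qquad\gamma(u,v)=c(\omega_1u,\omega_2v),\qquad\gamma_n(u)=\int_0^1\gamma(u,v)e(-nv)\,dv.
\]

Consider the solenoid $\Sigma_p=\{u\in(\R/\Z)^\Z:u_{t+1}=pu_t\text{ for all }t\}$, whose shift we also denote by $T$. It carries the flow $u^{(s)}_t=u_t+sp^t$, $s\in\R$, all of whose orbits are dense. Define $\Sigma_q$ and its flow in the same way. Each non-trivial character of $\Sigma_q$ has a unique expression $v\mapsto e(nv_m)$ with $m\in\Z$ and $q\nmid n$. For $q\nmid n$, let
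\[
\Phi_n(u)=\sum_{t\ge0}\gamma_{nq^t}(u_{-t}),\qquad u\in\Sigma_p.
\]
If $u,u'\in\Sigma_p$ satisfy $u_t=u'_t$ for all large $t$, then for $v\in\Sigma_q$ and $s\in\R$ let
\[
G_{u,u'}(v,s)=\sum_{t\in\Z}\Bigl(\gamma(u_t,v_t+sq^t)-\gamma(u_t,v_t)-\gamma(u'_t,v_t+sq^t)+\gamma(u'_t,v_t)\Bigr).
\]
Because $\gamma$ is H\"older, the first series converges uniformly, and the second converges uniformly for bounded $s$. In particular $\Phi_n$ and $G_{u,u'}$ are continuous.

\begin{lemma}\label{Lem:Fourier}\hfill
\begin{enumerate}[(i)]
\item As $s$ ranges over $\R$, $G_{u,u'}(v,s)$ is an analytic function of $\omega_2(v_0+s)$, and $\Phi_n(u^{(s)})$ is an analytic function of $\omega_1(u_0+s)$.
\item $G_{u,u'}\equiv0$ if and only if $\Phi_n(T^mu)=\Phi_n(T^mu')$ for all $m$ and all $n$ with $q\nmid n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inverse of a lift of $T_2$ extends to a holomorphic contraction of a thin strip around $\R$ into itself. For $t\ge0$, the point $\omega_2(v_{-t}+sq^{-t})$ is obtained, modulo $1$, by applying this contraction $t$ times to an integer translate of $\omega_2(v_0+s)$. Thus the terms of $G_{u,u'}(v,s)$ extend holomorphically to the strip. They vanish at $s=0$, and their derivatives decay exponentially, so the series converges locally uniformly there. Similarly, the functions $\gamma_n\circ\omega_1^{-1}$ extend holomorphically to a common strip. They are $O(|n|^{-\alpha})$ on it, where $\alpha$ is a H\"older exponent of $\omega_2$. Composing with the inverse branches of $T_1$ completes the proof of (i).

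For (ii), consider the function $v\mapsto\gamma(u_t,v_t+sq^t)-\gamma(u_t,v_t)$ on $\Sigma_q$. It has mean zero. Its Fourier coefficient at $e(nv_m)$ is $(e(nq^ms)-1)\gamma_{nq^{m-t}}(u_t)$ if $t\le m$, and it is zero if $t>m$. Hence $G_{u,u'}(\cdot,s)$ has mean zero, and its coefficient at $e(nv_m)$ is
\[
\bigl(e(nq^ms)-1\bigr)\bigl(\Phi_n(T^mu)-\Phi_n(T^mu')\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Analytic}]
The alternatives exclude each other, since under (i) the product of two measures of positive entropy is optimal.

Let $X$ be the full shift on $\{0,\dots,p-1\}\times\{0,\dots,q-1\}$. To $z=(x,y)\in X$ we associate $u\in\Sigma_p$ and $v\in\Sigma_q$ by
\[
u_t=\sum_{\ell\ge0}x_{t+\ell}\,p^{-\ell-1},\qquad v_t=\sum_{\ell\ge0}y_{t+\ell}\,q^{-\ell-1}\pmod 1.
\]
The map $z\mapsto(\omega_1u_0,\omega_2v_0)$ is a factor map onto $T_1\times T_2$. The function $\phi(z)=\gamma(u_0,v_0)$ lies in $E$ for a suitable $\theta$.

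Suppose first that every $\Phi_n$ is constant. Let
\[
\chi(z)=\gamma(u_0,v_0)-\gamma(u_0,0)-\gamma(0,v_0)+\gamma(0,0).
\]
If $z$ has finitely many non-zero symbols, then $u_t=0$ for large $t$, and $v=0^{(s)}$ for some $s$. Lemma \ref{Lem:Fourier}(ii) then gives $\sum_t\chi(T^tz)=G_{u,0}(0,s)=0$. The function $\chi$ is H\"older and vanishes at the zero sequence. Comparing an arbitrary $z$ with its truncation to $[0,N)$, we see that the Birkhoff sums of $\chi$ are uniformly bounded. Hence $\chi$ has zero integral for every invariant measure, and (i) holds.

Now suppose that (ii) fails. We show that every $\Phi_n$ is constant. After passing to an ergodic component, we have an ergodic optimal joining whose entropy exceeds both $h(\nu_1)$ and $h(\nu_2)$. Both marginals then have positive entropy, so they are non-atomic and digit expansions are almost surely unique. Thus the joining lifts to an ergodic joining $\mu$ on $X$ that is optimal for $\phi$, and all three entropies are preserved.

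Let $\mu^+_z$ and $\mu^-_z$ be the conditional measures of $\mu$ given $\G^+=\sigma(z_{>0},y)$ and given $\sigma(z_{\le0},x)$, respectively. By (E1) and (E2), they are almost surely non-atomic. We apply Theorem \ref{Thm:Monotone} with $r=0$, $i=0$ and $j=1$. Both $\sigma$-algebras contain the one generated by $S_{0,1}=(x_{>0},y_{\le0})$. So for almost every $z$, the supports of $\mu_z^+$ and $\mu^-_z$ lie in the support of the conditional measure given $S_{0,1}$. A point $z'\in\supp\mu_z^+$ corresponds to a pair $(u',v)$ with $u'_t=u_t$ for $t\ge1$. A point $z''\in\supp\mu_z^-$ corresponds to $(u,v^{(s)})$, where $s=\sum_{\ell\ge0}(y''_\ell-y_\ell)q^{-\ell-1}$. For any two such points,
\begin{equation}\label{Eqn:Sign}
G_{u,u'}(v,s)=\Delta_\phi(z',z'')\ge0.
\end{equation}
For a non-atomic measure on $\R$, almost every point is a limit from the right of points of the support. Hence, for almost every $z$, the values of $s$ that occur in (\ref{Eqn:Sign}) accumulate at $0$ from the right.

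Let $z$ have law $\mu$, and sample $z'$ from $\mu^+_z$. The pair $(z,z')$ is exchangeable, so almost surely (\ref{Eqn:Sign}) applies in both orders. Since $G_{u',u}=-G_{u,u'}$, the function $F(s)=G_{u,u'}(v,s)$ is non-negative along one sequence $s\downarrow0$ and non-positive along another. Its zeros therefore accumulate at $0$, and $F\equiv0$ by Lemma \ref{Lem:Fourier}(i). Moreover $G_{u,u'}(v^{(s')},s)=F(s+s')-F(s')$, and the flow orbit of $v$ is dense. Thus $G_{u,u'}\equiv0$. By Lemma \ref{Lem:Fourier}(ii), almost surely $\Phi_n(T^mu)=\Phi_n(T^mu')$ for all $m$ and $n$.

It follows that the invariant $\sigma$-algebra $\W$ generated by the functions $\Phi_n(T^mu)$ is contained in $\G^+$, modulo null sets. By (E1),
\[
H(x_0\mid x_{<0},\W)=H(x_0\mid x_{>0},\W)\ge H(x_0\mid\G^+)=h(\mu)-h(\nu_2)>0.
\]
By (E2), there are uncountably many sequences $x$ that agree on $(-\infty,0)$ and give the same value to each $\Phi_n$. They correspond to uncountably many points on one flow orbit in $\Sigma_p$. By Lemma \ref{Lem:Fourier}(i), each $\Phi_n$ is constant on that orbit. The orbit is dense, so each $\Phi_n$ is constant.
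\end{proof}

\begin{remark}
For the maps $\times p$ and $\times q$ and $c(u,v)=-|e(u)-e(v)|^2$, we have $\Phi_{-1}(u)=e(u_0)$. This function is not constant, so the proof shows that (ii) holds.
\end{remark}

\section{Finite fibers}\label{Sect:Fibers}

We work in the setting of Example \ref{Ex:Rel} with $h(\nu)>0$, and we write $y=\pi(z)$. Passing to a higher block presentation induces an isomorphism of $E$. We may therefore assume that $X$ is a one-step shift of finite type and, after a shift, that $\pi$ is a one-block code. A word is \emph{admissible} if all of its transitions are allowed.

The idea is as follows. An infinite fiber of zero entropy contains pairs of sequences that separate and soon come together again. The two routes between their meetings must then have almost the same value, and a random perturbation makes such ties too rare.

Fix $\phi\in E$, and let $\phi^\xi=\phi+\psi_\xi$ with $a_\ell=1/\ell$. Define the \emph{energy} of an admissible word $w$ by
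\[
\En(w)=\sum_\Lambda\Bigl(\delta_{|\Lambda|}(w_\Lambda)+\frac{\theta^{|\Lambda|}}{|\Lambda|}\,\xi(w_\Lambda)\Bigr),
\]
where $\Lambda$ ranges over the non-empty intervals of positions in $w$. The \emph{$n$-class} of $w$ consists of the admissible words with the same image under $\pi$, the same first $n$ symbols, and the same last $n$ symbols.

\begin{lemma}\label{Lem:Ground}
The following holds for all large $n$. If $\mu$ is optimal for $\phi^\xi$, and $w$ is a word of length greater than $2n$ with positive $\mu$-measure, then $\En(w')\le\En(w)+\theta^{n/2}$ for every $w'$ in the $n$-class of $w$.
\end{lemma}

\begin{proof}
Replace an occurrence of $w$ inside a longer word by $w'$. An interval that meets a changed position and is not contained in this occurrence has length $\ell>n$, and there are at most $2\ell$ such intervals of length $\ell$. Hence the energy of the longer word changes by $\En(w')-\En(w)+O(n\theta^n)$, uniformly in $\xi$ and in the words. For large $n$ the error is at most $\theta^{n/2}/2$.

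Suppose that the conclusion fails for some $w'$. Let $z$ have law $\mu$, and mark each integer independently with probability $1/2$. Replace by $w'$ each occurrence of $w$ that starts at a marked position with no other mark within distance $|w|$. These occurrences are disjoint and have positive mean frequency. The new process is stationary, lies in $X$, and has the same image under $\pi$. Each replacement inside $[0,N)$ increases $\En(z_{[0,N)})$ by at least $\theta^{n/2}/2$, and the replacements at the two ends contribute a bounded amount. Since $\En(z_{[0,N)})+N\phi_0$ differs from the $N$th Birkhoff sum of $\phi^\xi$ by a bounded amount, the new process gives $\phi^\xi$ a larger integral. This contradicts optimality.
\end{proof}

Choose $\kappa\in(0,1)$ with $(|\A|/\theta)^\kappa\le\theta^{-1/4}$, and set
\[
\varepsilon=\tfrac1{60}\min\{\kappa h(\nu),|\log\theta|\},\qquad m=\lfloor\kappa n\rfloor .
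\]
We call $y$ \emph{$n$-isolated} if the word $y_{(n-m,n]}$ has no other occurrence in $y$ within distance $e^{5\varepsilon n}$ of this one.

\begin{lemma}\label{Lem:Isolated}
For $\nu$-almost every $y$, the sequence $y$ is $n$-isolated for all large $n$.
\end{lemma}

\begin{proof}
By (E4), there is $\ell_0$ such that the set $A=\{y:\Ret_\ell(y)>e^{h(\nu)\ell/2}\text{ for all }\ell\ge\ell_0\}$ has positive measure. By the ergodic theorem, for almost every $y$ and all large $n$ there is $t\in(n-m,n-m/2]$ with $T^ty\in A$. The word $y_{[t,n]}$ then does not recur to the right within distance $e^{h(\nu)m/4}$, and neither does $y_{(n-m,n]}$. This distance exceeds $e^{5\varepsilon n}$ for large $n$. The same argument for the reversed process deals with occurrences to the left.
\end{proof}

We need short lists of candidate words that do not depend on $\xi$. A \emph{predictor} $Q$ consists of an integer $N$ and positive rational probability vectors $Q(\,\cdot\mid z_{[-N,0)},y_{[-N,N]})$ on $\A$. There are countably many predictors. Given $Q$, let $\Li_n(y)$ be the set of words $w_0\dots w_{n-1}$ such that, for some choice of $w_{-N},\dots,w_{-1}$,
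\[
\prod_{t=0}^{n-1}Q\bigl(w_t\mid w_{[t-N,t)},y_{[t-N,t+N]}\bigr)\ge e^{-\varepsilon n}.
\]
Then $|\Li_n(y)|\le|\A|^Ne^{\varepsilon n}$.

We say that $y$ has an \emph{$n$-tie} if there are $t\in(n,e^{5\varepsilon n}]$, words $u\in\Li_n(y)$ and $v\in\Li_n(T^ty)$, and a word $\alpha\in\A^m$ with the following property. Among the admissible words with image $y_{[0,t+n)}$, prefix $u$ and suffix $v$, some contain $\alpha$ exactly once and some do not contain $\alpha$, and the largest energies in these two groups differ by at most $\theta^{n/2}$. Let $Y_n(\xi,Q)$ be the set of $y$ that have an $n$-tie. The next estimate follows the isolation argument of \cite{MVV}.

\begin{lemma}\label{Lem:Ties}
For almost every $\xi$ and every predictor $Q$, we have $\nu(Y_n(\xi,Q))\le e^{-5\varepsilon n}$ for all large $n$.
\end{lemma}

\begin{proof}
Fix $y,t,u,v$ and $\alpha$. The difference of the two largest energies is $\theta^m\xi(\alpha)/m$ plus a quantity that does not depend on $\xi(\alpha)$. Its absolute value is at most $\theta^{n/2}$ with probability at most $m\theta^{n/2-m}$. Summing over $t,u,v,\alpha$ and integrating over $y$ gives
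\[
\E\,\nu(Y_n(\xi,Q))\le e^{5\varepsilon n}\,|\A|^{2N}e^{2\varepsilon n}\,|\A|^m\,m\theta^{n/2-m}\le|\A|^{2N}n\,e^{-8\varepsilon n}.
\]
Now apply Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Fibers}]
For each word $\alpha$, the optimal value of $\phi^\xi$ is a convex function of $\xi(\alpha)$. Where this function is differentiable, all optimal measures give $\alpha$ the same mass. So for almost every $\xi$ there is a unique optimal measure $\mu$. It is ergodic, because almost all of its ergodic components are feasible and hence optimal. By the proof of Proposition \ref{Prop:Twist} and Corollary \ref{Cor:Main}(ii), we also have $h(\mu)=h(\nu)$ for almost every $\xi$. Fix $\xi$ for which these statements and Lemma \ref{Lem:Ties} hold.

By ergodicity, either the measures $\mu_y$ are almost surely uniform on a constant finite number of points, or they are almost surely non-atomic. Suppose for contradiction that they are non-atomic.

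Since $H(z_0\mid z_{<0},y)=0$, some predictor satisfies
\[
\int-\log Q(z_0\mid z_{[-N,0)},y_{[-N,N]})\,d\mu<\varepsilon .
\]
For this predictor, the ergodic theorem gives $z_{[0,n)}\in\Li_n(y)$ for all large $n$, almost surely. Let $p_n(z)=\mu_y\{z':z'_{[0,n)}=z_{[0,n)}\}$. The event that $z_{[0,n)}\in\Li_n(y)$ and $p_n(z)<e^{-2\varepsilon n}$ has measure at most $|\A|^Ne^{-\varepsilon n}$. Hence, almost surely, $p_n\ge e^{-2\varepsilon n}$ for all large $n$. On the other hand $H(z_0\mid z_{>0},y)=0$, so $z_{\ge0}$ and $y$ determine $z$ almost surely, and $p_n(z)\to\mu_y\{z\}=0$. It follows that almost surely
\begin{equation}\label{Eqn:Split}
p_n-p_{n+1}\ge e^{-3\varepsilon n}\qquad\text{for infinitely many }n.
\end{equation}

Let $\rho=\int\mu_y\otimes\mu_y\,d\nu(y)$, which is $(T\times T)$-invariant. Let $B_n$ be the set of pairs $(z,z')$ with a common image $y$ such that
\[
z_{[0,n)}=z'_{[0,n)}\in\Li_n(y),\qquad z_n\ne z'_n,\qquad y\text{ is $n$-isolated}.
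\]
Then $\rho(B_n)$ is the integral of $p_n-p_{n+1}$ over the set where $z_{[0,n)}\in\Li_n(y)$ and $y$ is $n$-isolated. By (\ref{Eqn:Split}) and Lemma \ref{Lem:Isolated}, $\sum_ne^{3\varepsilon n}\rho(B_n)=\infty$. Thus $\rho(B_n)\ge e^{-4\varepsilon n}$ for infinitely many $n$.

Take a large $n$ with this property. The points of $B_n$ that do not return to $B_n$ by time $e^{5\varepsilon n}$ form a set with more than $e^{5\varepsilon n}$ disjoint translates, so this set has measure at most $e^{-5\varepsilon n}$. Suppose that $(z,z')\in B_n$ returns at a time $t\le e^{5\varepsilon n}$. Since $z_n\ne z'_n$, we have $t>n$. The words $w=z_{[0,t+n)}$ and $w'=z'_{[0,t+n)}$ lie in the same $n$-class, with prefix in $\Li_n(y)$ and suffix in $\Li_n(T^ty)$. As $y$ is $n$-isolated, the word $\alpha=z_{(n-m,n]}$ occurs exactly once in $w$ and does not occur in $w'$. Almost surely both words have positive $\mu$-measure. By Lemma \ref{Lem:Ground}, both energies are then within $\theta^{n/2}$ of the maximum over the class. Hence $y$ has an $n$-tie. We conclude that
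\[
\nu(Y_n(\xi,Q))\ge e^{-4\varepsilon n}-e^{-5\varepsilon n}
\]
for infinitely many $n$, which contradicts Lemma \ref{Lem:Ties}.

Thus, for every $\phi\in E$, almost every $\phi+\psi_\xi$ has the asserted property. It remains to note that the property defines a Borel set. The functions with a unique optimal measure form a $G_\delta$ set on which that measure varies continuously. On this set the property says that $\rho$ gives positive mass to the diagonal, which is a Borel condition on $\mu$.
\end{proof}

\begin{remark}
Three questions are not settled here. We do not know whether Theorem \ref{Thm:Fibers} holds over every base of zero entropy, or whether Theorem \ref{Thm:Entropy} extends to three or more marginals. We also do not know whether, for mixing Markov marginals, the optimal joining of a typical H\"older objective function is the graph of a factor map.
\end{remark}

\end{document}
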